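# On Attention Identifiability in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Brunner et al. (2020) proved that attention weights can be changed without changing the model output once the sequence length exceeds $d_v+1$, where $d_v$ is the head dimension. Their alternatives are stochastic matrices that need not come from any Transformer. We determine when an actual network produces such alternatives. We treat generic multi-head pre-norm Transformers of any depth $L$ and width $d$, observed only through their final output on one input. If only queries and keys may change, identifiability is lost just above length $1+d_v/L$ and returns just above length $L(2d-d_v)$. If all weights may change and $L\ge2$, attention is almost surely identifiable exactly when the output has more entries than the network has effective parameters. One sequence then determines every attention matrix and every hidden token.

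## 1 Introduction

We study whether the output of a Transformer determines its attention weights. If two networks turn an input into the same output while attending to different tokens, that output gives no reason to prefer either attention map as an explanation.

Brunner et al. (2020) approached this question through the null space of one head's value matrix. For sequence length $d_s>d_v+1$, they found infinitely many stochastic matrices with the same head output, and hence the same final output. Bhardwaj et al. (2021) pointed out that these matrices may not be obtainable from queries and keys. A single-head analysis also leaves out the possibility that a change in one layer is undone in another.

We account for both effects. In Section 3 we state the resulting thresholds and prove non-identifiability between them. With the dimensions of BERT-Base, changing only query and key matrices yields a continuum of attention maps with the same final output at every length from 7 to 17,663. The null space argument starts at length 66.

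In Section 4 we prove uniqueness outside this range, including against networks far from the given one. With the same dimensions, attention is identifiable up to length 6 and from length 17,665 onwards. If no weights are known, it is identifiable from length 109,057 onwards.

## 2 Background on Transformers

Write $n=d_s\ge2$ and $v=d_v$. There are $h\ge2$ heads per layer, each with query, key and value dimension $v\ge2$, and $d=hv$. Tokens are row vectors. Let
$$N(x)=x\big/\sqrt{\eta+|x|^2/d},\qquad \eta>0,$$
be RMS normalization, a diffeomorphism of $\mathbb R^d$ onto an open ball. On an input $X\in\mathbb R^{n\times d}$ the network computes
$$X_0=X,\qquad X_m=X_{m-1}+\Phi_m(N(X_{m-1})),\qquad Y=X_T .$$
Each of its $L$ layers is an attention sublayer followed by a feed-forward sublayer with $d_f\ge d$ units. We also allow attention-only networks, for which $d_f=0$.

If the normalized input $E$ of a sublayer has rows $e_i$, the two types of sublayer return at position $i$
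$$\sum_{g=1}^h\sum_{j\le n_i}A^g_{ij}\,e_jU_g \qquad\text{and}\qquad \sum_{u=1}^{d_f}\phi(e_iw_u)\,o_u ,$$
where
$$A^g_{ij}=\operatorname{softmax}_{j\le n_i}(e_iM_ge_j^\top).$$
Here $n_i=n$ for bidirectional attention and $n_i=i$ for causal attention. The query–key product $M_g$ and the value–output product $U_g$ are $d\times d$ matrices of rank at most $v$. Normalization gains are absorbed into the weights, and there are no biases. We call $U_g$ and $o_u$ the *output weights*.

The activation is $\phi(\zeta)=\zeta/(1+e^{-p(\zeta)})$ for an odd, strictly increasing polynomial $p$. This covers SiLU and the tanh form of GELU.

Let $\theta$ collect all $M_g,U_g,w_u,o_u$. The matrices of rank $v$ form a connected analytic manifold of dimension $v(2d-v)$. As coordinates we use the entries in the first $v$ rows or columns, of which the other entries are rational functions. "Generic" means for almost every $(\theta,X)$. A generic property holds almost surely when the input and the usual weight matrices have a joint density.

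An analytic matrix function has its maximal rank generically, so a lower bound on the rank can be checked at one point. In particular, $X\mapsto X_m$ is generically a local diffeomorphism, as small output weights show. Hidden tokens are therefore generic too.

It is convenient to treat heads and units alike. At position $i$, each contributes an average $\sum_j a_jt_j$, where $a=\operatorname{softmax}(s)$ and $s_1=0$:

- For a head, $s_j=e_iM_g(e_j-e_1)^\top$ and $t_j=e_jU_g$, for $j\le n_i$.
- For a unit there are two terms, with $s_2=p(e_iw_u)$, $t_1=0$ and $t_2=(e_iw_u)o_u$.

For $j\ge2$ we call $s_j$ a *score* and $a_j$ a *gate*. From now on, $s$ is the list of all scores in the network. The first-order variation of an average is
$$\sum_j a_j\dot t_j+\sum_j a_j\dot s_j\Big(t_j-\sum_k a_kt_k\Big).\tag{1}$$
As a polynomial in the gates, (1) has quadratic part
$$-\Big(\sum_{j\ge2}a_j\dot s_j\Big)\Big(\sum_{k\ge2}a_k(t_k-t_1)\Big).\tag{2}$$
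For generic weights and tokens, (2) is the zero polynomial only if all $\dot s_j$ vanish.

## 3 Attention Identifiability

We consider two settings and attach two lengths to each.

| Setting | Unknown weights | Attention | $n_0$ | $n_*$ |
|---|---|---|---|---|
| QK | all $M_g$ | bidirectional | $1+v/L$ | $L(2d-v)$ |
| ALL | all weights | bidirectional or causal | $1$ | $L(4d-2v+2d_f)$ |

In both, the unknown weights have dimension $P=dn_*$. A *competitor* of $(\theta,X)$ is a network $\theta'$ of the same architecture, with the same known weights, such that $Y(\theta',X)=Y(\theta,X)$. Competitors need not be generic or of full rank. Attention is *identifiable* if every competitor produces the same attention matrices on $X$, up to the order of the heads within each layer.

**Theorem.** *In either setting, the following hold for almost every $(\theta,X)$.*

*(a) If $n<n_0$, attention is identifiable.*

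*(b) If $n_0<n<n_*$, the competitors produce a continuum of different attention maps. In setting ALL, the competitors near $\theta$ form a manifold of dimension $d(n_*-n)$ on which the attention matrix of every head varies.*

*(c) If $n=n_*$, there are finitely many competitors.*

*(d) If $n>n_*$, every competitor equals $\theta$ up to the order of heads and units within sublayers. In particular, all attention matrices and hidden tokens are identifiable.*

*Moreover, if $n=n_*$ and $L\ge2$, attention fails to be identifiable on a nonempty open set of pairs $(\theta,X)$.*

Intuitively, the output supplies $nd$ equations in $dn_*$ unknowns. This count could mislead in two ways: the equations could be redundant, or they could have a second, distant solution. We exclude the first in this section and the second in Section 4.

We use standard facts about sets *definable* from polynomials and the exponential by logical operations and quantifiers (van den Dries & Miller, 1994; van den Dries, 1998). A definable set is null or has interior. A definable set of isolated points is finite. From a definable family of nonempty sets, indexed by an open set, one can select elements analytically on a dense open subset.

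### 3.1 Attention weights as free variables

Let $J$ be the derivative of $Y$ with respect to the unknown weights. We may also add an offset to each score before its softmax. Let $S$ be the derivative of $Y$ with respect to these offsets, at zero.

Multiply all output weights by $\varepsilon$. Then $(Y-X)/\varepsilon$ extends analytically to $\varepsilon=0$, with or without offsets. There it equals the *parallel model*
$$\sum_m\Phi_m(E),\qquad E=N(X).\tag{3}$$
The scores also extend analytically to those of (3). Hence lower bounds on ranks of derivatives in the parallel model hold generically in the deep network.

To obtain such bounds, we want to assign values to the gates freely. Let $F$ be the fraction field of the real analytic functions on a connected coordinate domain. A *derivation* is an $\mathbb R$-linear map $D:F\to F$ satisfying the product rule. It need not respect the chain rule for the exponential. For analytic $f$, define the *defect*
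$$\delta_D(f)=D(e^f)/e^f-Df .$$
The defect is $\mathbb Q$-linear in $f$ and vanishes on constants.

We need the following result of Ax (1971, Theorem 3). Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $k$. Suppose that $Dz_j=z_jDf_j$ with $z_j\neq0$ for all $D\in\Delta$, and that $f_1,\dots,f_r$ are $\mathbb Q$-linearly independent modulo $k$. Then
$$\operatorname{trdeg}_k k(f,z)\ge r+\operatorname{rank}(Df_j)_{j,\,D\in\Delta}.$$
Our first lemma is a known form of this result (cf. Kirby, 2010).

**Lemma 1.** *If analytic functions $f_1,\dots,f_r$ are $\mathbb Q$-linearly independent modulo constants, then every vector in $F^r$ equals $(\delta_D f_j)_j$ for some derivation $D$ that kills the coordinates.*

*Proof.* As $D$ ranges over all derivations, the vectors $(Df,\,De^f/e^f)$ form an $F$-space of dimension $\operatorname{trdeg}_{\mathbb R}\mathbb R(f,e^f)$. The defect is a linear map from this space to $F^r$. Its kernel has dimension $\operatorname{rank}(Df_j)_{D\in\Delta}$, where $\Delta$ consists of the derivations with all $\delta_Df_j=0$.

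The set $\Delta$ contains the partial derivatives, so its common kernel is $\mathbb R$. By Ax's theorem the defect map is onto. Subtracting an $F$-combination of partial derivatives makes $D$ kill the coordinates and leaves its defects unchanged. ∎

**Lemma 2.** *In both the deep and the parallel model, the scores are $\mathbb Q$-linearly independent modulo constants. In the parallel model, the gates are algebraically independent over $\mathcal K=\mathbb R(\theta,X,E)$.*

*Proof.* Given a relation, choose a head or unit that occurs in it, in the last sublayer that occurs. Scaling its $M_g$ or $w_u$ to zero changes no other term, so its part of the relation vanishes by itself. For a head, this part is
$$\sum_{i}\sum_{j\ge2}c_{ij}\,e_iM_g(e_j-e_1)^\top .$$
For a unit, it is $\sum_i c_i\,p(e_iw_u)$. These polynomials vanish for generic tokens and weights only if all coefficients are zero.

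In the parallel model, the derivations of Lemma 1 kill $\mathcal K$, which contains the scores. They take arbitrary values on the exponentials of the scores, which are therefore algebraically independent over $\mathcal K$. The gates generate the same field, because $e^{s_j}=a_j/a_1$. ∎

By (1), minors of derivatives of the parallel model are polynomials in the gates over $\mathcal K$. To show that such a minor is nonzero, we may thus give the gates any values in $\mathcal K$, even values that no softmax attains.

### 3.2 The rank of $J$

Let $R_i(\xi,B)$ be the variation of row $i$ of (3) under a variation $\xi$ of the unknown weights and offsets $B$. It involves only the gates at position $i$.

**Lemma 3.** *For any $n_*$ positions, the square system $R_i(\xi,0)=0$ at these positions has only the solution $\xi=0$.*

The idea is to let each position measure $d$ new parameters.

*Proof.* Put $f_0=0$ and $f_j=e_{j+1}-e_1$ for $1\le j\le d$. Unless stated otherwise, every unit has gate zero and every head puts all its weight on token 1. For one-hot weights, the second sum in (1) vanishes.

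There are three stages, and setting QK uses only the second. The $r$-th chosen position will attend only to token $r$ in the first $d$ steps of the value stage, and only to tokens $1,\dots,d+1$ afterwards. The causal mask is therefore respected.

*Value stage: $L(2d-v)$ positions.* At the $r$-th position, for $r\le d$, let all heads attend to token $r$. This shows that the sum of all $\dot U_g$, over all layers, is zero. Each later position can then impose an equation $\sum f_{j}\dot U_g=0$, with $j$ chosen separately for each head. Spending $d$ positions on each of $L-1$ layers, we get $\sum_g\dot U_g=0$ within every layer.

Fix a layer and write $U_g=W\Pi_gH$. Here $W$ and $H$ are invertible, and $\Pi_g$ projects onto the $g$-th group of $v$ coordinates. A variation has the form $\dot U_g=W(Z'\Pi_g+\Pi_gZ)H$. The vanishing sum gives $Z'=-Z$, so only the off-diagonal blocks of $Z$ matter.

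Index $1,\dots,d$ by pairs $(g,r)$, with $g$ taken modulo $h$ and $r\le v$. For each of the $d-v$ pairs $(c,r)$ with $c\not\equiv0$, use one position to impose
$$\sum_g f_{(g+c,r)}W(\Pi_gZ-Z\Pi_g)=0 .$$
When the vectors $f_jW$ are the standard basis, this says that row $(g+c,r)$ of $Z\Pi_g$ is zero for every $g$. All off-diagonal blocks then vanish. The same therefore holds for generic $f_jW$, and $\dot U_g=0$.

*Query–key stage: $2d-v$ positions per layer.* At position $i$, choose $\Gamma\subset\{1,\dots,d\}$ of size $v$. Let all heads of the layer attend uniformly to token 1 and the tokens $j+1$ with $j\in\Gamma$. If $\mu$ is the mean of these tokens, then
$$R_i(\xi,0)=\frac1{v+1}\sum_g\sum_{j\in\Gamma}(e_i\dot M_gf_j^\top)\,(e_{j+1}-\mu)U_g .$$
The $d$ vectors $(e_{j+1}-\mu)U_g$ are independent, so
$$e_i\dot M_gf_j^\top=0\qquad(g\le h,\ j\in\Gamma).\tag{4}$$

Taking $\Gamma=\{1,\dots,v\}$ at $d$ positions gives $\dot M_gf_j^\top=0$ for $j\le v$. These $f_j^\top$ span a complement of $\ker M_g$. A tangent vector $\dot M_g$ maps $\ker M_g$ into the column space of $M_g$, so the whole image of $\dot M_g$ lies in that $v$-dimensional space.

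At the other $d-v$ positions, let $\Gamma$ run through the cyclic shifts of an interval of length $v$ in $\{v+1,\dots,d\}$. Each remaining vector $\dot M_gf_j^\top$ is then annihilated by $v$ generic rows $e_i$. Hence $\dot M_g=0$.

*Feed-forward stage: $2d_f$ positions per sublayer.* A unit with gate $a$ and $\zeta=e_iw_u$ contributes
$$a\big[1+(1-a)\zeta p'(\zeta)\big](e_i\dot w_u)\,o_u+a\zeta\,\dot o_u .$$
Switch on one unit at a time, with $a=1+1/(\zeta p'(\zeta))$. The bracket vanishes, which gives $\dot o_u=0$.

At the other $d_f$ positions, give gate 1 to the cyclic shifts of an interval of $d$ units. Any $d$ of the $o_u$ are independent, so each $\dot w_u$ is annihilated by $d$ generic rows. Hence $\dot w_u=0$. ∎

### 3.3 The null space of $J$

We can now prove the statements about $n_0<n\le n_*$.

*Part (b), setting QK.* With its input fixed, the scores of a head range over the matrices of rank at most $v$ in a space of size $\min(n,d)\times\min(n-1,d)$. Their derivative with respect to $M_g$ thus has generic rank
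$$\rho=\begin{cases}n(n-1),&n\le v+1,\\ v(2n-1-v),&v+1<n\le d,\\ v(2d-v),&n>d.\end{cases}$$
The derivative of all attention scores is block triangular across layers, so its rank is at least $Lh\rho$. For $1+v/L<n<L(2d-v)$, each of the three cases gives $Lh\rho>nd\ge\operatorname{rank}J$.

Some vector in $\ker J$ therefore changes an attention score. At a generic point, the constant rank theorem provides a curve of competitors tangent to this vector.

*Part (b), setting ALL.* Extend the sequence to length $n_*$ and fix a layer. In the proof of Lemma 3, all steps after the first $d$ may be assigned to positions in any order. Put last a query–key step of this layer with $\Gamma=\{1,\dots,v\}$.

That step is used only through (4), and the proof still works if its $e_i$ is replaced by $e_2$. We obtain $P$ independent linear forms in $\xi$. Among them are the $nd$ forms of the first $n$ positions, which involve only the first $n$ tokens, and the form $e_2\dot M_gf_1^\top$. The latter is the variation of $\log(A^g_{22}/A^g_{21})$.

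Generically, then, $J$ has rank $nd$, and for every head this log-ratio has nonzero derivative on $\ker J$. The implicit function theorem gives (b).

*Part (c).* By Lemma 3, the map $(\theta,X)\mapsto(\text{known weights},X,Y)$ is generically a local diffeomorphism. Its critical values are null by Sard's theorem, and so is the image of the weights of deficient rank. Almost every point therefore has a fibre consisting of isolated points. The fibre is definable, hence finite.

*The last assertion.* In the parallel model, give layers 1 and 2 the same matrices $U_g$ and choose everything else generically. Lemma 3 still applies, because its proof uses genericity of the $U_g$ only within a layer. Exchanging the $M_g$ of the two layers leaves (3) unchanged, and the derivative is invertible at both points.

Apply the implicit function theorem to $(Y-X)/\varepsilon$. For a fixed small $\varepsilon\ne0$, every nearby pair $(\theta,X)$ has, after rescaling, a competitor near the exchanged point. Its first layer has different attention matrices. ∎

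### 3.4 The null space with score offsets

With one position to spare, no change of weights can imitate a constant offset of the scores. This will let us pass from local to global uniqueness. Note that $n>n_*$ implies $n\ge d+3$ in setting QK and $n>3d$ in setting ALL.

**Lemma 4.** *If $n>n_*$ and $B$ is a nonzero rational vector, then generically $[J,\ SB]$ has rank $P+1$.*

*Proof.* It suffices to treat the parallel model. Suppose that $R_i(\xi,B)=0$ for all $i$, with $\xi$ rational in the gates over $\mathcal K$. For any $i$, Lemma 3 computes $\xi$ from positions other than $i$. Thus $\xi$ involves no gates at all. By (2), the variation of each score under $\xi$ is minus its offset.

For a head, this reads $e_i\dot M_g(e_j-e_1)^\top=-B_{ij}$. If $n_i\ge d+2$, the constant vector $(B_{ij})_j$ lies in the column space of a generic $(n_i-1)\times d$ matrix. It is therefore zero, and $e_i\dot M_g=0$. At least $d$ positions qualify. So $\dot M_g=0$, and all offsets of the head vanish.

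For a unit, it reads $p'(e_iw_u)\,e_i\dot w_u=-B_i$. Any $d$ other positions determine $\dot w_u$, which therefore does not depend on $e_i$. Substituting $e_i=0$ gives $B_i=0$. Thus $B=0$, a contradiction. ∎

## 4 Hidden Token Identifiability

We prove (a) and (d) by showing that a competitor must have the same hidden tokens just before the last sublayer.

### 4.1 Setup

We use induction on the number $T$ of sublayers. Lemmas 1–4 apply equally to a network stopped after any sublayer, with $L$ its number of attention sublayers and $n_*=P/d$. Removing a sublayer preserves the hypothesis of (a) or (d). For $T=0$ there is nothing to prove.

Suppose that the pairs $(\theta,X)$ with a competitor violating the claim do not form a null set. By definability, we can choose such a competitor $\theta'$ as an analytic function on a connected open set $\mathcal O$. We shrink $\mathcal O$ whenever a generic property is needed. Primes mark quantities of the competitor.

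It suffices to show that $X'_{T-1}=X_{T-1}$ and that the last sublayer satisfies the claim. The first $T-1$ sublayers of $\theta'$ then form a competitor for the shorter network, and induction gives a contradiction.

### 4.2 Short sequences

Assume setting QK and $L(n-1)<v$. In this subsection, restrict $S$ to offsets of attention scores. Varying $M_g$ produces arbitrary offsets for its head, so $\operatorname{im}J=\operatorname{im}S$.

In the parallel model, the $Lh(n-1)<d$ vectors $(e_j-e_1)U_g$ are generically independent. At such a point $S$ is injective, and every row of every $SB$ lies in their span. Fix a row vector $y$ outside this span. The map
$$(B,c)\mapsto SB+cy,\qquad c\in\mathbb R^{n\times1},\tag{5}$$
is injective there, and hence generically in the deep network.

Differentiating $Y=Y'$ with respect to the unknown weights gives $\operatorname{im}S\subset\operatorname{im}S'$. Since $S$ is injective, these spaces are equal.

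Next multiply the output weights of the last sublayer on the right by $\mathrm{Id}+\varepsilon Z$. These weights are shared by both networks. Differentiating $Y=Y'$ at $\varepsilon=0$ gives
$$(X'_{T-1}-X_{T-1})Z\in\operatorname{im}S\qquad\text{for every }Z\in\mathbb R^{d\times d}.$$
Thus $cy\in\operatorname{im}S$ for each column $c$ of $X'_{T-1}-X_{T-1}$, and (5) forces $c=0$.

If the last sublayer is an attention sublayer, independence of its vectors $(e_j-e_1)U_g$ now shows that its attention weights agree as well. This proves (a). ∎

### 4.3 The scores of a competitor

From here on, $n>n_*$. Since $J$ has rank $P$, the chain rule shows that $(\theta,X)\mapsto(\theta',X)$ is an immersion. The weights of deficient rank have smaller dimension, so after shrinking $\mathcal O$ this map is a diffeomorphism onto an open set. Hence $(\theta',X)$ is a second coordinate system, and the competitor is generic too.

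Let $F$ be the field of Section 3.1 on $\mathcal O$. The network is built from algebraic operations and exponentials of scores. Every derivation that kills $X$ and the known weights therefore satisfies
$$J\,D\theta+S\,\delta_D(s)=DY=J'D\theta'+S'\delta_D(s').\tag{6}$$

The lists $s$ and $s'$ span $\mathbb Q$-spaces of the same dimension modulo constants. Suppose these spaces differ. Then some $\mathbb Q$-linear form on their sum vanishes on $s'$ and takes values $B\ne0$ on $s$. By Lemma 1, this form is the defect of a derivation that kills $(\theta',X)$. Equation (6) becomes $J\,D\theta+SB=0$, contrary to Lemma 4. Consequently,
$$s'=Gs+c\quad\text{for an invertible rational matrix }G\text{ and a constant vector }c.\tag{7}$$

### 4.4 Isolating one position

The matrix $G$ might still mix layers and positions. To separate them, we describe the last sublayer at position $i$ in terms that both networks share.

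Let $\mathcal D_i$ be the set of derivations $D$ such that:

- $D$ kills $X$, the known weights, all scores, and all rows $Y_k$ with $k\ne i$;
- the defect $\delta_D(s)$ is a rational vector.

By (7), both networks define the same set. To determine it we need a variant of Lemma 4.

**Lemma 5.** *Consider one sublayer, with variations $R_k$ as in Section 3.2, and let $\xi$ vary only its unknown output weights. Let $\tilde e_k$ be the normalized token at position $k$ after the sublayer, and $\Lambda_k$ the inverse of the derivative of that normalization. Let $B$ be rational and $I$ a set of at least $n-1$ positions. If $\xi$ and a $d\times d$ matrix $C$, with entries in $F$, satisfy*
$$R_k(\xi,B)=\tilde e_kC\Lambda_k\qquad(k\in I),$$
*then $\xi=0$, $C=0$, and $B$ vanishes at the positions in $I$.*

*Proof.* The claim is that certain columns of an analytic matrix are independent. We may therefore scale the output weights by $\varepsilon$, divide the column of $B$ by $\varepsilon$, and set $\varepsilon=0$. Then $\tilde e_k=e_k$, and $\Lambda_k$ has entries in $\mathcal K$.

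First let $B=0$ and take any $n-2$ positions. At the last $d$ of them, specialize the gates so that $R_k(\cdot,0)=0$. For units take zero gates, and for heads arrange $\sum_ja_je_j=0$. This gives $C=0$, which is all that setting QK requires.

In setting ALL, at least $2d-v$ earlier positions remain, and at least $d_f$ if the sublayer is feed-forward. For an attention sublayer, the value stage of Lemma 3 gives $\xi=0$. For a feed-forward sublayer, switching on one unit at a time does the same.

For general $B$, the solution can thus be computed without any chosen position of $I$. It therefore involves no gates. By (2), $B$ vanishes on $I$, and the first case applies. ∎

**Lemma 6.** *Every $D\in\mathcal D_i$ kills $\theta$ and $X_{T-1}$, and its defect is supported on the scores of the last sublayer at position $i$. Every rational vector with this support occurs.*

*Proof.* The second statement follows from Lemmas 1 and 2. For the first, put $B=\delta_D(s)$ and assume inductively that $DX_{m-1}=0$. Since $D$ kills the scores of sublayer $m$, it kills its $M_g$ or $w_u$. Row $k$ of $DX_m$ is then $R_k(\xi,B)$, where $\xi$ is the derivative of the output weights. If $m=T$, apply Lemma 5 with $C=0$ and all positions except $i$.

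If $m<T$, we claim that $D\tilde e_k=\tilde e_kC$ for a single matrix $C$ and all $k$. Lemma 5 then shows that $\xi$ and the offsets of sublayer $m$ vanish, so $DX_m=0$.

To prove the claim, form an invertible matrix $W$ from sublayer $m+1$. If that sublayer is feed-forward, take $d$ of its columns $w_u$. Otherwise take the columns $M_g(\tilde e_j-\tilde e_1)^\top$ for $g\le h$ and $2\le j\le v+1$. Since $D$ kills the scores, $D(\tilde e_kW)=0$. The claim follows with $C=-(DW)W^{-1}$, except for causal attention at positions $k\le v$.

In that case, apply the same argument to the columns $M_g^\top\tilde e_k^\top$ with $k>n-v$. It shows that $D\tilde e_j$ is a single affine function of $\tilde e_j$ for $j\le n-v$. This function agrees with $\tilde e_jC$ for $v<j\le n-v$, that is, at more than $d$ generic points. So the two agree everywhere. ∎

### 4.5 Recovering the last sublayer

Intuitively, the poles of $Y_i$ now reveal the individual softmax denominators. Let $x_i$ be the rows of $X_{T-1}$, and put $e_i=N(x_i)$. Fix a position $i$ at which the last sublayer has scores, and let $F_0$ be the common kernel of $\mathcal D_i$.

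Apply Lemma 6 to both networks. The field $F_0$ contains $\theta,\theta',X_{T-1},X'_{T-1}$, and the exponentials of all rational combinations of the remaining scores. Moreover, $G$ maps the coordinate subspace of the last sublayer at position $i$ onto itself.

Let $q$ be a common denominator of $G$. For the scores of the last sublayer at position $i$, the functions $e^{s_j/q}$ are algebraically independent over $F_0$, because the derivations in $\mathcal D_i$ vary them separately. In these variables each corresponding $e^{s'_j}$ is a Laurent monomial with coefficient in $F_0$. The exponent vectors of these monomials are linearly independent.

Thus, in either network, every softmax denominator $\mathcal Z=\sum_je^{s_j}$ has a simplex as its Newton polytope. Different heads or units of one network give simplices with different direction spaces.

Newton polytopes add under multiplication, and every Minkowski summand of a simplex is a point or a homothetic copy (Grünbaum, 2003, Ch. 15). Hence every irreducible factor of $\mathcal Z$ has the same direction space as $\mathcal Z$. The denominators of one network are therefore pairwise coprime. Also, $\mathcal Z$ is coprime to the first coordinate of $\sum_{j\ge2}e^{s_j}(t_j-t_1)$, which is nonzero and has a Newton polytope of smaller dimension.

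The reduced denominator of the first coordinate of $Y_i$ is consequently $\prod\mathcal Z$, and also $\prod\mathcal Z'$. Sort the irreducible factors by direction space. This matches each $\mathcal Z'$ with a monomial multiple of one $\mathcal Z$. For each matched pair, there is then a permutation $\tau$ with $a'_j=a_{\tau(j)}$. Comparing coefficients of the gates in $Y_i=Y'_i$ gives one vector $\gamma$ per pair such that
$$s'_j=s_{\tau(j)}-s_{\tau(1)},\qquad t'_j=t_{\tau(j)}+\gamma,\qquad x_i-x_i'=\sum\gamma .\tag{8}$$
It remains to remove the permutations and the shifts.

*The last sublayer is an attention sublayer.* The differences $(e_j-e_k)U_g$ with $j\ne k$ are pairwise distinct. By (8), the matching of heads, the permutations $\tau$ and the shifts $\gamma$ at every position therefore agree with those at position $n$. Relabel the heads accordingly.

Let $I=\{i:n_i>v\}$, so that $|I|\ge d+2$. Take the score identities in (8) for all heads and $2\le j\le v+1$. The columns $M'_g(e'_j-e'_1)^\top$ form an invertible matrix, so $e'_i=e_iC$ for one matrix $C$ and all $i\in I$. For each head we obtain
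$$e_{\tau(j)}U_g=e_jCU'_g-\gamma\qquad(j\in I).\tag{9}$$

Let $\lambda_j$ be the first coordinate of $e_jU_g$. By (9), the vector $(\lambda_{\tau(j)})_{j\in I}$ lies in the column space of $[\mathbf 1,E_I]$. This space is spanned by $\mathbf 1$, by $(\lambda_j)_{j\in I}$, and by $d-1$ columns that are generic over all the $\lambda_j$. If $\mathbf 1$, $(\lambda_j)$ and $(\lambda_{\tau(j)})$ were independent, its dimension would be $d+2$, which is impossible.

So $\lambda_{\tau(j)}$ is an affine function of $\lambda_j$ on $I$. Such a function preserves the ratios $(\lambda_j-\lambda_k)/(\lambda_l-\lambda_k)$. For generic $\lambda$, each ratio determines its triple of distinct indices. Hence $\tau$ fixes $I$ pointwise.

Now (9) gives $\gamma=0$ and $CU'_g=U_g$. By (8), $x'_i=x_i$ for $i\ge2$, so $C=\mathrm{Id}$ and $U'_g=U_g$. The value identities for $j\ge2$ then show that $\tau$ is the identity. Those for $j=1$, taken over all heads, give $e'_1=e_1$. Finally, the score identities give $M'_g=M_g$.

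*The last sublayer is feed-forward.* Here $\tau$ is the identity or a swap. Since $p$ is odd and injective, (8) gives $e'_iw'=\pm e_iw$ and $o'=o$ for matched units. The $o_u$ are distinct, so the matching does not depend on $i$. Relabel the units accordingly.

Call the signs $\epsilon_{iu}$, and put $\Psi_i=\sum_{u:\,\epsilon_{iu}=-1}w_uo_u$. Then $x'_i=x_i+e_i\Psi_i$ by (8), and
$$N\big(x_i+N(x_i)\Psi_i\big)\,w'_u=\epsilon_{iu}\,N(x_i)\,w_u .\tag{10}$$
Use $(\theta,X_{T-1})$ as coordinates. Equation (10) at any $d$ other positions determines $w'_u$, so $w'_u$ does not depend on $x_i$. By analyticity, (10) holds for all $x_i\in\mathbb R^d$.

Let $x_i$ tend to infinity along rays. Since $N$ is bounded, we get $w'_u=\epsilon_{iu}w_u$. The $w_u$ span $\mathbb R^d$ and $N$ is injective, so (10) forces $\Psi_i=0$. For generic weights this means that no sign is negative. Thus $w'_u=w_u$ and $x'_i=x_i$.

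In both cases the last sublayers agree and $X'_{T-1}=X_{T-1}$. This completes the induction and proves (d). ∎

## 5 Related Work

Jain & Wallace (2019) and Pruthi et al. (2020) observed experimentally that attention can be altered with little effect on predictions. Brunner et al. (2020) gave the null space argument for one head with fixed values, and Naim & Asher (2024) developed it further. Bhardwaj et al. (2021) added the rank constraint on the scores. They proved non-identifiability without the softmax, and found numerically that sampled null space alternatives violate the constraint when the softmax is present.

Part (b) shows that realizable alternatives do exist, and that depth lowers their onset from $d_v+1$ to $1+d_v/L$. Part (d) shows that for longer sequences the stochastic alternatives of Brunner et al. cannot be realized by changing the weights.

A second line of work asks whether a network's whole input–output function determines its weights. Henry et al. (2025) treat deep unnormalized attention. Konda (2026) treats LLaMA-style decoders, including components that we omit, but does not bound the number of inputs. That paper already uses exponentials of scores as independent coordinates and isolates heads through the primality of their denominators. It also uses an expansion in which all sublayers appear in parallel. Sections 3.1 and 4.5 use closely related devices.

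For finitely many observations, Sarangi et al. (2026) show that $2P+1$ generic inputs determine the function of any analytic model with $P$ parameters, in the spirit of Sontag (2002). Their guarantee covers all weights. Ours covers almost all weights, uses one sequence of $P/d+1$ tokens, and is optimal in that length for $L\ge2$. Comparing the tangent spaces of two solutions, as we do in Section 4, is an idea from generic global rigidity (Connelly, 2005).

## 6 Conclusion

When alternatives must come from a Transformer, attention is non-identifiable on a bounded range of sequence lengths. For changes of queries and keys, depth widens this range at both ends. Beyond it, the final output on one generic sequence determines the attention and the hidden tokens of every layer.

Two boundary cases remain open: the length $n=1+d_v/L$ in setting QK, when it is an integer, and uniqueness at $n=n_*$ when $L=1$. The results concern exact outputs and generic real inputs, and give no bound on sensitivity to noise. They do not cover biases, rotary positions or BERT's post-norm layout, so the numbers in Section 1 refer only to BERT's dimensions.
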